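\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assm}{Assumption}
\def\X{{\cal X}}
\def\S{{\cal S}}
\def\V{{\cal V}}
\def\Rk{{\cal R}}
\def\Ev{{\cal E}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}

\title{The Price of Tuning $\lambda$ in LSTD($\lambda$)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how closely an algorithm that sees one trajectory of length $n$ can approach the mean squared error of LSTD($\lambda$) run with the best $\lambda$ for the problem at hand. Let $H=1/(1-\gamma)$ be the horizon, and suppose that the Bellman noise has variance of order $\sigma^2$ in every state. We determine the price of not knowing the best $\lambda$, up to absolute constants. As a factor, it is $H^{2/3}$. It is attained by a fixed parameter with $1-\lambda$ of order $(1-\gamma)^{1/3}$, which no use of the data can improve in the worst case. As an additive term, with $d$ features, it is $\sigma^2H^2\min\{d,\log\log H\}/n$, and it is attained by validation on Monte Carlo returns. When the features span the constant function, the factor drops to $\log\log H$. The lower bounds hold for all estimators, even those that know the transition kernel. We also show that, as $n$ grows, the best $\lambda$ can visit any finite set of values in any order.
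\end{abstract}

\section{Introduction}

The algorithm LSTD($\lambda$) of \citet{boyan} estimates the value function of a policy within a linear space, from one trajectory. \citet{ts} bounded its error by the sum of an approximation term, which decreases with $\lambda$, and an estimation term, which increases with $\lambda$. They noted that the value $\lambda^*$ that balances the two depends on quantities that the user does not know. In their simulations, the best $\lambda$ for the real error appears to increase with the number of samples.

Their learning curves, one for each $\lambda$, have a lower envelope. We ask \emph{how close to this envelope a single algorithm can stay}. Rules for adapting $\lambda$ have been proposed \citep{white}, and \citet{mann} proved that a cross-validation rule converges. The refined error bounds of \citet{mou} and \citet{duan} indicate how to choose the amount of look-ahead from properties of the problem. To our knowledge, the smallest possible loss with respect to the best $\lambda$ has not been determined, nor has it been shown that any loss is necessary. We give matching upper and lower bounds, both when the loss is measured as a factor and when it is measured as an additive term.

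Section~\ref{sec:back} recalls the algorithm and defines the benchmark. Section~\ref{sec:main} states two upper bounds (Theorems~\ref{thm:fixed} and~\ref{thm:val}) and one lower bound that matches both (Theorem~\ref{thm:low}), and compares them with earlier results. The proofs are in Section~\ref{sec:proof}, and Section~\ref{sec:concl} lists what remains open.

\section{LSTD($\lambda$) and background}\label{sec:back}

Let $(X_i)_{i\in\mathbb Z}$ be a stationary ergodic Markov chain on a finite or countable set $\X$, with kernel $P$ and stationary law $\mu$. Given the states, the rewards $R_i$ are independent. The law of $R_i$ depends only on $X_i$, and its mean $r(X_i)$ satisfies $|r|\le R_{\max}$. This includes the deterministic rewards of \citet{ts}. For a discount factor $\gamma\in[\frac12,1)$, the value function and the horizon are
\[
v=(I-\gamma P)^{-1}r,\qquad H=\frac1{1-\gamma}.
\]
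Let $\phi=(\phi_1,\dots,\phi_d)^T$ be the feature map, $\Phi$ the feature matrix, $\S$ its range, and $\Pi$ the orthogonal projection onto $\S$ in $L^2(\mu)$. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$, $|\cdot|$ for the Euclidean norm, $D_\mu=\mathrm{diag}(\mu)$, and $e=v-\Pi v$.

\begin{assm}\label{a:feat}
The features are bounded by $L$, and the eigenvalues of $\Phi^TD_\mu\Phi$ are at least $\nu>0$.
\end{assm}

We observe $X_1,R_1,\dots,X_n,R_n,X_{n+1}$. For $\lambda\in[0,1]$ we always write $\alpha=\lambda\gamma$. LSTD($\lambda$) forms
\[
z_i=\sum_{k=1}^i\alpha^{i-k}\phi(X_k),\qquad
\hat A=\frac1n\sum_{i=1}^nz_i(\phi(X_i)-\gamma\phi(X_{i+1}))^T,\qquad
\hat b=\frac1n\sum_{i=1}^nz_iR_i,
\]
and returns $\hat v_\lambda=\Phi\hat\theta_\lambda$ with $\hat\theta_\lambda=\hat A^{-1}\hat b$. So that mean squared errors are defined, we set $\hat\theta_\lambda=0$ when $\hat A$ has a singular value below $1/n$. The limit of the algorithm \citep{nedic} is $v_\lambda=\Phi\theta_\lambda$, where
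\begin{equation}\label{eq:lim}
A\theta_\lambda=\Phi^TD_\mu Bv,\qquad A=\Phi^TD_\mu B\Phi,\qquad B=(I-\gamma P)(I-\alpha P)^{-1}.
\end{equation}
The bound of \citet{tvr}, in the Pythagorean form recalled by \citet{ts}, gives
\begin{equation}\label{eq:tvr}
\|v-v_\lambda\|_\mu^2\le\frac{(1-\alpha)^2}{(1-\gamma)(1+\gamma-2\alpha)}\|e\|_\mu^2\le\frac{1-\alpha}{1-\gamma}\|e\|_\mu^2 .
\end{equation}

An \emph{estimator} is any rule, possibly randomized, that maps the data to a function $\hat v$ on $\X$, not necessarily in $\S$. Its risk, and the risk of the best $\lambda$, are
\[
\Rk_n(\hat v)=\E\|\hat v-v\|_\mu^2,\qquad \Rk_n^*=\inf_{\lambda\in[0,1]}\Rk_n(\hat v_\lambda).
\]
Thus our benchmark is the actual error of the best $\lambda$, rather than an upper bound on that error.

\section{Main results}\label{sec:main}

We keep the mixing assumption of \citet{ts}, and we describe the noise by two constants.

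\begin{assm}\label{a:mix}
The $\beta$-mixing coefficients of $(X_i)$ satisfy $\beta_i\le\overline\beta\exp(-bi^\kappa)$ for some $\overline\beta,b,\kappa>0$.
\end{assm}

\begin{assm}\label{a:noise}
There are $\sigma>0$ and $K\in[1,\infty]$ such that the Bellman noise $\eta_i=R_i+\gamma v(X_{i+1})-v(X_i)$ satisfies, for all $x\in\X$ and $t\in\R$,
\[
\E[\exp(t\eta_i)\mid X_i=x]\le\exp(t^2\sigma^2/2),\qquad s^2(x):=\E[\eta_i^2\mid X_i=x]\ge\sigma^2/K.
\]
\end{assm}

The first inequality implies $s^2\le\sigma^2$. With deterministic rewards, Assumption~\ref{a:noise} always holds for $\sigma=HR_{\max}$ and $K=\infty$. A finite $K$ means that no state is much quieter than the others.

We call \emph{class} the set of all problems that satisfy the three assumptions with given values of $\gamma$, $d$, $L$, $\nu$, $R_{\max}$, $\overline\beta$, $b$, $\kappa$, $\sigma$ and $K$. Our upper bounds hold for $n\ge n_0$, where $n_0$ depends on the class but not on the problem. In particular it depends neither on the size of $\X$ nor on $\|e\|_\mu$. This uniformity is essential. For one fixed problem with $e\ne0$, the choice $\lambda=1$ is asymptotically optimal. The difficulty comes from the problems whose approximation and estimation errors are comparable at the given $n$.

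We first observe that the monotonicity seen in the simulations of \citet{ts}, which average over random problems, is not a general law.

\begin{prop}\label{prop:path}
Fix $\gamma$, distinct numbers $\lambda_1,\dots,\lambda_k\in[0,1)$, and $\delta>0$. There exist a finite problem with one feature and sample sizes $n_1<\dots<n_k$ such that, for every $j$,
\[
\Rk_{n_j}(\hat v_{\lambda_j})<\inf_{|\lambda-\lambda_j|\ge\delta}\Rk_{n_j}(\hat v_\lambda).
\]
\end{prop}

Although the best $\lambda$ can be anywhere, one value that depends only on $\gamma$ competes with all the others.

\begin{thm}\label{thm:fixed}
Let Assumptions~\ref{a:feat}--\ref{a:noise} hold with $K<\infty$, and define
\[
\lambda_\gamma=\frac1\gamma\tanh\Big(\frac13\artanh\gamma\Big).
\]
There is an $n_0$, depending only on the class, such that for all $n\ge n_0$,
\[
\Rk_n(\hat v_{\lambda_\gamma})\le4KH^{2/3}\,\Rk_n^* .
\]
\end{thm}

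As $\gamma\to1$ we have $1-\lambda_\gamma\sim(4(1-\gamma))^{1/3}$. For $\gamma=0.99$ the value is about $0.71$, and for $\gamma=0.999$ it is about $0.85$.

Our second algorithm uses the data. Fix $\varepsilon\in(0,\frac12]$, and let $m=\lceil\varepsilon n\rceil$ and $l=n-m$. Compute $\hat v_\lambda$ from the first $l$ transitions, for each $\lambda\in\{0,\frac1n,\dots,1\}$. Let $\hat v_{\rm val}$ be the candidate that minimizes
\[
\sum_{i=l+1}^n(\hat v_\lambda(X_i)-Y_i)^2,\qquad\text{where}\quad Y_i=\sum_{j=i}^n\gamma^{j-i}R_j .
\]
This rule needs none of the constants in the assumptions.

\begin{thm}\label{thm:val}
Let Assumptions~\ref{a:feat}--\ref{a:noise} hold, possibly with $K=\infty$, and define
\[
\Lambda=\min\big\{d,\ \log\log(16H\min\{d,K\})\big\}.
\]
There is an $n_0$, depending only on the class and on $\varepsilon$, such that for all $n\ge n_0$,
\[
\Rk_n(\hat v_{\rm val})\le(1+C\varepsilon)\,\Rk_n^*+C_\varepsilon\frac{\sigma^2H^2\Lambda}{n}.
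\]
Here $C$ is an absolute constant and $C_\varepsilon$ depends only on $\varepsilon$.
\end{thm}

To first order, each feature contributes at most $\sigma^2H^2/n$ to the variance of LSTD($\lambda$) (Lemmas~\ref{lem:schur} and~\ref{lem:risk}). Tuning $\lambda$ therefore costs about as much as $\Lambda$ features of the worst kind. The next result shows that neither upper bound can be improved.

\begin{thm}\label{thm:low}
Fix $\gamma$, $\sigma>0$, $R_{\max}>0$ and an integer $p\ge1$. There is a finite ergodic chain with $p$ features such that, for every large enough $n$, there are $2^p$ reward laws that satisfy Assumption~\ref{a:noise} with $K=2$ and have the following properties.
\begin{enumerate}
\item[(i)] For each of them, $\Rk_n^*\le800^{2^p}p\,\sigma^2H^{4/3}/n$.
\item[(ii)] Every estimator, even one that knows $P$, has $\Rk_n(\hat v)\ge p\,\sigma^2H^2/(128n)$ for at least one of them.
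\end{enumerate}
If the constant function is added to the features, the same holds with $\sigma^2H^2/n$ added to the bound in (i).
\end{thm}

To summarize, define the multiplicative and additive prices of tuning $\lambda$ over a set of problems ${\cal C}$ by
\[
\mathsf M({\cal C})=\limsup_{n\to\infty}\ \inf_{\hat v}\ \sup_{\cal C}\frac{\Rk_n(\hat v)}{\Rk_n^*},\qquad
\mathsf A({\cal C})=\limsup_{n\to\infty}\ \inf_{\hat v}\ \sup_{\cal C}\frac n{\sigma^2}\big(\Rk_n(\hat v)-2\Rk_n^*\big).
\]
We write $\asymp$ for equality up to absolute positive constants.

\begin{cor}\label{cor:price}
Let $H$ exceed an absolute constant, and let ${\cal C}$ range over the classes with discount factor $\gamma$ and $K=2$. Let ${\cal C}_1$ be the set of problems in ${\cal C}$ for which $\S$ contains the constants. Then
\[
\sup_{\cal C}\mathsf M({\cal C})\asymp H^{2/3},\qquad
\sup_{\cal C}\mathsf M({\cal C}_1)\asymp\log\log H,\qquad
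\sup_{{\cal C}:\ \dim\S\le d}\mathsf A({\cal C})\asymp H^2\min\{d,\log\log H\}.
\]
\end{cor}

The constant feature lowers the factor because it raises the benchmark: with it, every $\lambda$ must pay about $\sigma^2H^2/n$ to estimate the mean of $v$.

\begin{remark}
The closest lower bounds are those of \citet{mou}, for estimating the solution of a given fixed-point equation, and of \citet{duan}, for the worst case at given levels of noise and misspecification. They show that suitably tuned temporal-difference methods are optimal in those senses. Theorem~\ref{thm:low} exhibits problems on each of which some LSTD($\lambda$) is far better than any single estimator can be on all of them. With $p=1$, the chain has $16$ states and the only difficulty is to choose between two known values of $\lambda$.
\end{remark}

\begin{remark}
Validating $\lambda$ on returns is the idea of \citet{mann}, who use several trajectories. The usual analysis of hold-out \citep[Chapter~7]{gyorfi} costs the logarithm of the number of candidates, here $\log n$. Other selection methods control the Bellman error \citep{farahmand} or need a family with ordered biases \citep{su}. For ridge regression and other ordered smoothers, tuning costs only a constant times the variance of one coordinate \citep{kneip,bellec}. Corollary~\ref{cor:price} shows that LSTD($\lambda$) misses this property by exactly an iterated logarithm of the horizon.
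\end{remark}

\section{Proofs of the main results}\label{sec:proof}

We begin with a comparison of the variances for different values of $\lambda$ and with an expansion of the risk. We then prove the theorems in order. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ and are uniform in $\lambda$ and over the class. The letter $C$ denotes absolute constants.

Let $\bar z=\sum_{k\ge0}\alpha^k\phi(X_{-k})$ be the stationary trace, and set
\[
\V(\lambda)=\E\big[s^2(X_0)\|\Phi A^{-1}\bar z\|_\mu^2\big],\qquad
\rho_n(\lambda)^2=\|v-v_\lambda\|_\mu^2+\frac{\V(\lambda)}n,\qquad \delta_n=\|e\|_\mu+n^{-1/2}.
\]
These quantities do not depend on the basis of $\S$. In Sections~\ref{sec:var}--\ref{sec:val} and in the Appendix we take the features orthonormal in $L^2(\mu)$. This changes $L$ and the threshold on $\hat A$ by factors that are bounded in terms of $d,L,\nu$. We write $\Pi v=\Phi\theta^\circ$ and $\Sigma_\lambda=A^{-1}\E[\bar z\bar z^T]A^{-T}$, so that
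\begin{equation}\label{eq:VS}
\frac{\sigma^2}K\tr\Sigma_\lambda\le\V(\lambda)\le\sigma^2\tr\Sigma_\lambda .
\end{equation}

\subsection{Comparison of variances and expansion of the risk}\label{sec:var}

The key step is to let $\alpha$ be complex. Write $P_{11},P_{12},P_{21},P_{22}$ for the blocks of the contraction $P$ on $L^2(\mu)=\S\oplus\S^\perp$. For $|\alpha|<1$ define the $d\times d$ matrices
\[
f(\alpha)=P_{11}+\alpha P_{12}(I-\alpha P_{22})^{-1}P_{21},\qquad G=(I-\gamma f)^{-1},\qquad Q=G+G^*-I .
\]
The function $f$ is the transfer function of a contraction, a classical object of operator theory \citep{nagy}.

\begin{lemma}\label{lem:schur}
For $|\alpha|<1$ we have $\|f\|\le1$, $\|A^{-1}\|\le2H$ and $Q\succ0$. For $\lambda\in[0,1]$,
\begin{equation}\label{eq:Sigma}
\Sigma_\lambda=\frac{(1-\lambda^2)GG^T+\lambda^2Q}{1-\alpha^2},\qquad
GG^T\preceq\Sigma_\lambda,\qquad
\frac Q{1-\alpha^2}\preceq\Sigma_\lambda\preceq\frac Q{1-\gamma^2}\preceq H^2I .
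\end{equation}
Moreover $\tr\Sigma_\lambda\ge d/4$, and $\tr\Sigma_\lambda\ge H^2$ if $\S$ contains the constants.
\end{lemma}

\begin{proof}
For $u\in\S$ let $y=(I-\alpha P_{22})^{-1}P_{21}u$. Then $P(u+\alpha y)=fu+y$, so
\[
\|fu\|_\mu^2+\|y\|_\mu^2\le\|u\|_\mu^2+|\alpha|^2\|y\|_\mu^2 .
\]
Hence $\|f\|\le1$ and $\|G\|\le H$.

Let $\Gamma_k=\E[\phi(X_0)\phi(X_k)^T]$ and $F=\sum_{k\ge0}\alpha^k\Gamma_k$. The matrix $F$ is the upper left block of $(I-\alpha P)^{-1}$, so the Schur complement formula gives $F=(I-\alpha f)^{-1}$. Therefore
\[
A=\sum_{k\ge0}\alpha^k(\Gamma_k-\gamma\Gamma_{k+1})=F(I-\gamma f),
\]
and $A^{-1}=G(I-\alpha f)$ has norm at most $2H$. Expanding the product shows that $Q=G(I-\gamma^2ff^*)G^*$, whence
\begin{equation}\label{eq:QG}
(1-\gamma^2)GG^*\preceq Q\preceq GG^* .
\end{equation}

For real $\alpha$, summing the covariances along diagonals gives
\[
(1-\alpha^2)\E[\bar z\bar z^T]=F+F^T-I=F(I-\alpha^2ff^T)F^T .
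\]
Thus $(1-\alpha^2)\Sigma_\lambda=G(I-\alpha^2ff^T)G^T$. Since $I-\alpha^2ff^T=(1-\lambda^2)I+\lambda^2(I-\gamma^2ff^T)$, this is the identity in \eqref{eq:Sigma}. The inequalities follow from \eqref{eq:QG}, from $(1-\lambda^2)+\lambda^2(1-\gamma^2)=1-\alpha^2$, and from $Q\preceq(2H-1)I=(1-\gamma^2)H^2I$.

Finally, the singular values of $G$ are at least $1/2$, so $\tr\Sigma_\lambda\ge d/4$. If $\one\in\S$, then $P\one=\one$ gives $f\one=\one$ and $G\one=H\one$, so $\tr\Sigma_\lambda\ge H^2$.
\end{proof}

The matrix $Q$ is a positive harmonic function of $\alpha$. This limits the speed at which the variance can change. Let $\omega(t)=(1+t)/(1-t)$.

\begin{lemma}\label{lem:harnack}
For all $\lambda,\lambda'\in[0,1]$,
\[
\tr\Sigma_\lambda\le\max\Big\{2\omega(\lambda\gamma)^2,\ \frac{\omega(\gamma)}{\omega(\lambda\gamma)}\Big\}\tr\Sigma_{\lambda'} .
\]
\end{lemma}

\begin{proof}
A prime denotes evaluation at $\alpha'=\lambda'\gamma$. The function $2G-I$ is holomorphic in the unit disc and its Hermitian part is $Q\succ0$. By the matrix Herglotz theorem, there are a Hermitian matrix $E$ and a positive semidefinite matrix measure $\Omega$ on the unit circle such that
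\[
2G-I=\mathrm iE+\int\frac{\zeta+\alpha}{\zeta-\alpha}\,d\Omega(\zeta),\qquad
Q=\int\pi_\alpha\,d\Omega,\qquad \pi_\alpha(\zeta)=\frac{1-|\alpha|^2}{|\zeta-\alpha|^2}.
\]
Let $q\ge1$ be the ratio of the larger to the smaller of $\omega(\alpha)$ and $\omega(\alpha')$. The extreme values of $\pi_\alpha/\pi_{\alpha'}$ are reached at $\zeta=\pm1$ and equal $q^{\pm1}$. This gives Harnack's inequality $Q\preceq qQ'$.

\paragraph{The case $\lambda'\ge\lambda$.} By \eqref{eq:Sigma},
\[
\Sigma_\lambda\preceq\frac{qQ'}{1-\gamma^2}\preceq\frac{q(1-\alpha'^2)}{1-\gamma^2}\Sigma_{\lambda'}
=\frac{(1+\alpha')^2}{\omega(\alpha)(1-\gamma^2)}\Sigma_{\lambda'}\preceq\frac{\omega(\gamma)}{\omega(\alpha)}\Sigma_{\lambda'} .
\]

\paragraph{The case $\lambda'<\lambda$.} On the circle, $|\zeta-\alpha'|/|\zeta-\alpha|\le(1-\alpha')/(1-\alpha)$. Hence
\[
\Big|\frac{\zeta+\alpha}{\zeta-\alpha}-\frac{\zeta+\alpha'}{\zeta-\alpha'}\Big|
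=\frac{2(\alpha-\alpha')}{|\zeta-\alpha||\zeta-\alpha'|}
\le\frac{2(\alpha-\alpha')}{(1-\alpha)(1+\alpha')}\pi_{\alpha'}(\zeta)=(q-1)\pi_{\alpha'}(\zeta).
\]
The Cauchy--Schwarz inequality for $\Omega$ gives, for all vectors $u$ and $y$,
\[
2|y^*(G-G')u|\le(q-1)(y^*Q'y)^{1/2}(u^*Q'u)^{1/2}.
\]
In other words $2(G-G')=(q-1)Q'^{1/2}TQ'^{1/2}$ with $\|T\|\le1$. H\"older's inequality for Schatten norms bounds the Frobenius norm of $Q'^{1/2}TQ'^{1/2}$ by $\|Q'\|_F$. Also $\|Q'\|_F\le2\|G'\|_F$, because $0\preceq Q'\preceq G'+G'^T$. It follows that $\|G\|_F\le q\|G'\|_F$. By \eqref{eq:Sigma} and $1-\lambda^2\le1-\alpha^2$,
\[
\tr\Sigma_\lambda\le\|G\|_F^2+\frac{\tr Q}{1-\alpha^2}
\le\Big(q^2+q\,\frac{1-\alpha'^2}{1-\alpha^2}\Big)\tr\Sigma_{\lambda'}\le2q^2\tr\Sigma_{\lambda'} .
\]
Since $q\le\omega(\alpha)$ in this case, the lemma follows.
\end{proof}

The next lemma relates these population quantities to the algorithm. Its proof uses standard moment bounds and is given in Appendix~\ref{app}. Let $\bar\gamma=(1+\gamma)/2$ and $\mathbb D=\{\alpha\in\mathbb C:|\alpha|\le\bar\gamma\}$.

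\begin{lemma}\label{lem:risk}
Let Assumptions~\ref{a:feat}--\ref{a:noise} hold.
\begin{enumerate}
\item[(i)] We have $\Rk_n(\hat v_\lambda)^{1/2}=\rho_n(\lambda)+o(\delta_n)$ and $\|\sup_\lambda|\hat\theta_\lambda|\|_{L^4}=O(n)$.
\item[(ii)] There is an event $\Ev$, determined by $X_1,\dots,X_{n+1}$, with $\P(\Ev^c)=O(n^{-q})$ for every $q$, such that the following holds for large $n$. On $\Ev$, the map $\alpha\mapsto\hat\theta_{\alpha/\gamma}-\theta^\circ$ extends holomorphically to a neighborhood of $\mathbb D$. The maximum $M$ of its norm on $\mathbb D$ satisfies
\[
\|M1_\Ev\|_{L^2}\le15H^2\big(\|e\|_\mu+\sigma\sqrt{d/n}\big).
\]
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:fixed}}

By \eqref{eq:VS} and Lemma~\ref{lem:schur}, for every $\lambda$,
\begin{equation}\label{eq:floor}
\rho_n(\lambda)^2\ge\|e\|_\mu^2+\frac{\sigma^2d}{4Kn}.
\end{equation}
As $K<\infty$, Lemma~\ref{lem:risk} then gives $\Rk_n(\hat v_\lambda)=(1+o(1))\rho_n(\lambda)^2$.

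The definition of $\lambda_\gamma$ means that $\omega(\lambda_\gamma\gamma)=\omega(\gamma)^{1/3}$. Since $(1-\alpha)/(1-\gamma)\le\omega(\gamma)/\omega(\alpha)$, inequality \eqref{eq:tvr} yields $\|v-v_{\lambda_\gamma}\|_\mu^2\le\omega(\gamma)^{2/3}\|e\|_\mu^2$. Lemma~\ref{lem:harnack} and \eqref{eq:VS} yield $\V(\lambda_\gamma)\le2K\omega(\gamma)^{2/3}\V(\lambda)$ for every $\lambda$. Using $\|e\|_\mu\le\|v-v_\lambda\|_\mu$ and $\omega(\gamma)\le2H$, we obtain
\[
\rho_n(\lambda_\gamma)^2\le2^{5/3}KH^{2/3}\inf_\lambda\rho_n(\lambda)^2 .
\]
The theorem follows because $2^{5/3}<4$. \qed

\subsection{Proof of Theorem~\ref{thm:val}}\label{sec:val}

The validation noise matters only in the directions that lead from the best candidate to the other candidates. We will show that, up to a negligible error, these directions lie on a few short curves.

\begin{lemma}\label{lem:curve}
Let $T:\R\to\R^d$ be a polynomial of degree at most $k$. For every $t>0$, the set $\{T(x)/|T(x)|:T(x)\ne0\}$ is covered by $2(1+\pi k/t)$ balls of radius $t$.
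\end{lemma}

\begin{proof}
We may assume $T\not\equiv0$. Dividing $T$ by the greatest common divisor of its coordinates gives a polynomial $\tilde T$ that never vanishes. The set lies on the two curves $\pm\tilde T/|\tilde T|$. By Crofton's formula \citep{ek}, the length of each curve is $\pi$ times the expected number of real zeros of $g^T\tilde T$, where $g$ is a standard Gaussian vector. It is therefore at most $\pi k$.
\end{proof}

In the rest of this subsection, $\hat\theta_\lambda$, $\Ev$ and $M$ refer to the first $l$ transitions, and $\hat\lambda$ is the selected value. Let $\rho_*=\min_\lambda\rho_n(\lambda)$. The number $\rho_n(\lambda)$ is the Hilbert norm of the triple
\[
\big(e,\ A^{-1}\Phi^TD_\mu Be,\ n^{-1/2}s(X_0)A^{-1}\bar z\big),
\]
whose derivative in $\lambda$ is $O(\delta_n)$. So some deterministic point $\lambda^*$ of the grid has $\rho_n(\lambda^*)=\rho_*+o(\delta_n)$. By Lemma~\ref{lem:risk},
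\begin{equation}\label{eq:star}
\big(\E\|\hat v_{\lambda^*}-v\|_\mu^2\big)^{1/2}\le\sqrt{n/l}\;\rho_*+o(\delta_n).
\end{equation}

\paragraph{Approximating the path by polynomials.}
Put
\[
J=\lceil\log_2(2H)\rceil,\qquad k=\big\lceil\log_2(H^3\min\{d,K\}\varepsilon^{-3})\big\rceil,\qquad \alpha_j=\bar\gamma(1-2^{-j}).
\]
The intervals $[\alpha_j,\alpha_{j+1}]$, $0\le j<J$, cover $[0,\gamma]$. The disc of center $\alpha_j$ and radius $2(\alpha_{j+1}-\alpha_j)$ lies in $\mathbb D$. On $\Ev$, let $T_j$ be the Taylor polynomial of degree $k$ at $\alpha_j$ of the map $\alpha\mapsto\hat\theta_{\alpha/\gamma}-\hat\theta_{\lambda^*}$. Cauchy's estimates give
\begin{equation}\label{eq:taylor}
|\hat\theta_{\alpha/\gamma}-\hat\theta_{\lambda^*}-T_j(\alpha)|\le2^{-k}M\qquad\text{for }\alpha\in[\alpha_j,\alpha_{j+1}].
\end{equation}
Let $U$ be the set of the normalized nonzero values of $T_0,\dots,T_{J-1}$. It is determined by the first $l$ transitions. By Lemma~\ref{lem:curve}, it is covered by $2J(1+\pi k/t)$ balls of radius $t$.

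\paragraph{Controlling the validation noise.}
Telescoping gives $Y_i-v(X_i)=\sum_{j=i}^n\gamma^{j-i}\eta_j-\gamma^{n+1-i}v(X_{n+1})$. Let $\tilde z_j=\sum_{i=l+1}^j\gamma^{j-i}\phi(X_i)$. Then
\[
\frac1m\sum_{i=l+1}^n\phi(X_i)(Y_i-\Pi v(X_i))=\xi+\xi',
\]
where
\[
\xi=\frac1m\sum_{j=l+1}^n\tilde z_j\eta_j,\qquad
\xi'=\frac1m\sum_{i=l+1}^n\phi(X_i)\big(e(X_i)-\gamma^{n+1-i}v(X_{n+1})\big).
\]
The $\eta_j$ are martingale differences, so $\|\xi\|_{L^2}\le\sigma H\sqrt{d/m}$. Since $e$ is bounded and orthogonal to the features, Lemma~\ref{lem:avg} in the Appendix gives $\|\xi'\|_{L^2}=o(\delta_n)$.

Let $\Ev'$ be the event that the matrix $\frac1m\sum_{i>l}\phi(X_i)\phi(X_i)^T$ is within $n^{-1/4}$ of $I$ in operator norm. By the same lemma, $\P(\Ev'^c)=O(n^{-q})$ for every $q$. On $\Ev'$, Young's convolution inequality gives $\sum_j(u^T\tilde z_j)^2\le2mH^2|u|^2$ for all $u$. The exponential supermartingale provided by Assumption~\ref{a:noise} then shows that, conditionally on the first $l$ transitions,
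\[
\P\big(|u^T\xi|1_{\Ev'}>t\big)\le2\exp\Big(-\frac{mt^2}{4\sigma^2H^2|u|^2}\Big).
\]
Thus the linear process $u\mapsto u^T\xi1_{\Ev'}$ has sub-Gaussian increments. Let $Z=\sup_{u\in U}|u^T\xi|$, with $Z=0$ if $U$ is empty. Dudley's entropy bound \citep[Theorem~8.1.6]{vershynin}, applied conditionally, gives
\[
\|Z1_{\Ev\cap\Ev'}\|_{L^2}\le\frac{C\sigma H}{\sqrt m}\Big(1+\int_0^2\sqrt{\log(2J(1+\pi k/t))}\,dt\Big)
\le C\sigma H\sqrt{\frac{\log(2Jk)}m}.
\]
We also have $Z\le|\xi|$. Taking the better of the two bounds,
\begin{equation}\label{eq:Z}
\|Z1_{\Ev\cap\Ev'}\|_{L^2}\le C_\varepsilon\sigma H\sqrt{\Lambda/n}.
\end{equation}

\paragraph{Conclusion of the proof.}
We work on $\Ev\cap\Ev'$ with $n$ large. Let $x$ and $y$ be the empirical $L^2$ norms of $\hat v_{\hat\lambda}-\Pi v$ and $\hat v_{\lambda^*}-\Pi v$ on the validation states. Let $\Delta=\hat\theta_{\hat\lambda}-\hat\theta_{\lambda^*}$, so that $|\Delta|\le\sqrt2(x+y)$. The definition of $\hat\lambda$ gives $x^2\le y^2+2\Delta^T(\xi+\xi')$. By \eqref{eq:taylor} and $Z\le|\xi|$, we have $\Delta^T\xi\le|\Delta|Z+2\cdot2^{-k}M|\xi|$. Hence
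\[
x^2\le y^2+3(x+y)(Z+|\xi'|)+4\cdot2^{-k}M|\xi|,
\]
and completing the squares gives $x\le y+3(Z+|\xi'|)+2(2^{-k}M|\xi|)^{1/2}$. On $\S$, the empirical norm and $\|\cdot\|_\mu$ agree up to a factor $1+o(1)$. Adding the orthogonal component $e$, we get
\begin{equation}\label{eq:basic}
\|\hat v_{\rm val}-v\|_\mu\le(1+o(1))\Big[\|\hat v_{\lambda^*}-v\|_\mu+3Z+3|\xi'|+2(2^{-k}M|\xi|)^{1/2}\Big].
\end{equation}

By \eqref{eq:floor}, $\|e\|_\mu^2+\sigma^2d/n\le4\min\{d,K\}(\rho_*^2+\sigma^2/n)$. The Cauchy--Schwarz inequality, Lemma~\ref{lem:risk}(ii) and the choice of $k$ therefore give
\[
\E[2^{-k}M|\xi|1_\Ev]\le C2^{-k}H^3\varepsilon^{-1/2}\Big(\|e\|_\mu^2+\frac{\sigma^2d}n\Big)\le C\varepsilon^2\Big(\rho_*^2+\frac{\sigma^2}n\Big).
\]
By the $L^4$ bound of Lemma~\ref{lem:risk}(i), the complement of $\Ev\cap\Ev'$ contributes $o(1/n)$ to the risk. We now take $L^2$ norms in \eqref{eq:basic}, and use \eqref{eq:star}, \eqref{eq:Z} and $\delta_n\le\rho_*+n^{-1/2}$. For large $n$,
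\[
\Rk_n(\hat v_{\rm val})^{1/2}\le(1+C\varepsilon)\rho_*+C_\varepsilon\sigma H\sqrt{\Lambda/n}.
\]
Lemma~\ref{lem:risk}(i) gives $\rho_*\le(1+o(1))(\Rk_n^*)^{1/2}+o(n^{-1/2})$. It remains to square, using $(a+a')^2\le(1+\varepsilon)a^2+(1+\varepsilon^{-1})a'^2$. \qed

\subsection{Proof of Theorem~\ref{thm:low} and Corollary~\ref{cor:price}}

Each feature will be a slow signal plus a small fast one. The slow part of $v$ is hard to estimate, because it has little effect on the rewards. For small $\lambda$, the algorithm infers it from the fast part of $v$. We choose one fast part such that, whatever the slow part is, this inference is exactly right for some $\lambda$.

\paragraph{The chain.}
Let $N=2^p$ and $h=H^{-1/3}$. A state consists of signs $\psi_j$ and $w_{j,0},\dots,w_{j,N}$ for $1\le j\le p$. At each step, $\psi_j$ flips with probability $(1-\gamma)/2$, each $w_{j,k}$ with $k\ge1$ receives the previous value of $w_{j,k-1}$, and $w_{j,0}$ is drawn uniformly. All these random choices are independent. The chain is finite and ergodic, so it satisfies Assumption~\ref{a:mix}. Its stationary law is uniform. The coordinates are orthonormal in $L^2(\mu)$, and
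\[
P\psi_j=\gamma\psi_j,\qquad Pw_{j,0}=0,\qquad Pw_{j,k}=w_{j,k-1}\quad(k\ge1).
\]
The features are $\phi_j=\psi_j+hw_{j,0}$. Since $B=I-(\gamma-\alpha)\sum_{k\ge1}\alpha^{k-1}P^k$, we have
\begin{equation}\label{eq:B}
Bw_{j,0}=w_{j,0},\qquad\langle w_{j,0},Bw_{j,k}\rangle_\mu=-(\gamma-\alpha)\alpha^{k-1}\quad(k\ge1),\qquad
A=\Big(\frac{1-\gamma^2}{1-\alpha\gamma}+h^2\Big)I .
\end{equation}

\paragraph{The rewards.}
Let $\tau^2=\sigma^2H^2/(32n)$. Assign to the $N$ vertices $\theta\in\{-\tau,\tau\}^p$ the $N$ distinct nodes $\alpha_\theta\in\{0,\frac1{4N},\dots,\frac{N-1}{4N}\}$, in any order. Let $g_j(\alpha)=\sum_{k=1}^Nc_{j,k}\alpha^{k-1}$ be the polynomial such that
\begin{equation}\label{eq:interp}
(\gamma-\alpha_\theta)\,g_j(\alpha_\theta)=-h\theta_j\qquad\text{for every vertex }\theta .
\end{equation}
The prescribed values of $g_j$ are at most $4h\tau$ in absolute value. The coefficients of the $i$-th Lagrange polynomial have $\ell^1$ norm at most $(5N)^{N-1}/(i!\,(N-1-i)!)$. Summing over $0\le i<N$ and using $N^N/N!\le\exp(N)$, we get
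\begin{equation}\label{eq:coef}
\sum_k|c_{j,k}|\le4h\tau\frac{(10N)^{N-1}}{(N-1)!}\le\frac25\,28^Nh\tau .
\end{equation}

Problem $\theta$ has the value function
\[
v^\theta=\sum_{j=1}^p\Big(\theta_j\psi_j+\sum_{k=1}^Nc_{j,k}w_{j,k}\Big).
\]
Its rewards are Gaussian, with mean $r^\theta=(I-\gamma P)v^\theta$ and variance $\sigma^2/2$. Given $X_i$, the Bellman noise is the sum of this Gaussian noise and of an independent centered variable bounded by $2\|v^\theta\|_\infty=O(n^{-1/2})$. So, for large $n$, we have $|r^\theta|\le R_{\max}$ and Assumption~\ref{a:noise} holds with $K=2$.

\paragraph{Some $\lambda$ is accurate.}
In problem $\theta$, take $\lambda=\alpha_\theta/\gamma$. We have
\[
v^\theta-\Phi\theta=\sum_j\Big(-h\theta_jw_{j,0}+\sum_kc_{j,k}w_{j,k}\Big).
\]
By \eqref{eq:B} and \eqref{eq:interp}, $\langle\phi_j,B(v^\theta-\Phi\theta)\rangle_\mu=0$ for every $j$. By \eqref{eq:lim}, this means that $v_\lambda=\Phi\theta$. Inequality \eqref{eq:coef} then gives
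\[
\|v^\theta-v_\lambda\|_\mu^2\le800^Nph^2\tau^2=\frac{800^N}{32}\cdot\frac{p\sigma^2H^{4/3}}n .
\]
Since $\alpha_\theta\le1/4$, we have $\E|\bar z|^2\le(4/3)^2p(1+h^2)$, and so
\[
\V(\lambda)\le\sigma^2(1+h^2)h^{-4}\,\E|\bar z|^2\le8p\sigma^2H^{4/3}.
\]
Thus $\rho_n(\lambda)^2$ is less than half of the bound in (i), and (i) follows from Lemma~\ref{lem:risk}.

Suppose now that the constant feature is added. Then $A$ remains diagonal, with the new entry $(1-\gamma)/(1-\alpha)$, and $v_\lambda$ does not change. The new coordinate of $\bar z$ is $1/(1-\alpha)$. Hence $\V(\lambda)$ increases by at most $\sigma^2H^2$.

\paragraph{No estimator is accurate.}
We use Assouad's argument \citep{tsybakov}. The law of the states does not depend on $\theta$. If two vertices differ only in coordinate $j$, their mean rewards differ by $\pm2\tau(1-\gamma^2)\psi_j$. The Kullback--Leibler divergence between the two laws of the data is then $4n\tau^2(1-\gamma^2)^2/\sigma^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So, when $\theta$ is uniform, any guess of the sign of $\theta_j$ is wrong with probability at least $1/4$. By Bessel's inequality,
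\[
\|\hat v-v^\theta\|_\mu^2\ge\sum_j(\langle\hat v,\psi_j\rangle_\mu-\theta_j)^2 .
\]
The average of $\Rk_n(\hat v)$ over $\theta$ is therefore at least $p\tau^2/4$, which proves (ii). \qed

\begin{proof}[Proof of Corollary~\ref{cor:price}]
The first estimate follows from Theorem~\ref{thm:fixed} and from Theorem~\ref{thm:low} with $p=1$.

For the other two upper bounds, apply Theorem~\ref{thm:val} with an absolute $\varepsilon$ such that $C\varepsilon\le1$. On ${\cal C}_1$, use in addition $\Rk_n^*\ge(1-o(1))\sigma^2H^2/(2n)$, which follows from \eqref{eq:VS} and Lemmas~\ref{lem:schur} and~\ref{lem:risk}.

For the lower bounds, let $p_H$ be the largest $p$ such that $800^{2^p}\le H^{1/3}$. For large $H$ we have $p_H\asymp\log\log H$. With $p=p_H$ and the constant feature, Theorem~\ref{thm:low} gives $\Rk_n^*\le2\sigma^2H^2/n$, hence a ratio of at least $p_H/256$. With $p=\min\{d,p_H\}$, it gives an additive price of at least $pH^2/128-2pH^{5/3}\ge pH^2/256$.
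\end{proof}

\begin{remark}
Among fixed parameters, the order $1-\lambda\gamma\asymp H^{-1/3}$ is forced. Consider the chain above with $p=1$, the same reward noise, and other values of $h$.

First take $h=1$ and $v=0$. Then $A\in[1,2]$, and $\E\bar z^2\ge(1-\alpha^2)^{-2}$, while $\E\bar z^2=2$ at $\lambda=0$. Hence $\V(\lambda)/\V(0)\ge(1-\alpha)^{-2}/32$.

Next take $h^2=(1-\gamma^2)/(1-\alpha\gamma)$ and $v=t\psi_1$ for a small fixed $t\neq0$. Then $\theta_\lambda=t/2$, so $\|v-v_\lambda\|_\mu^2\ge t^2/4$, while $\|v-v_1\|_\mu^2\le t^2h^2$. The ratio is at least $(1-\alpha)H/8$.

Both ratios are at most of order $H^{2/3}$ only if $1-\alpha\asymp H^{-1/3}$.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:path}}

Decrease $\delta$ so that the intervals $I_j=[\lambda_j-\delta,\lambda_j+\delta]\cap[0,1]$ are disjoint and do not contain $1$. Choose nonnegative continuous functions $W_1,W_2$ on $[0,1]$ as follows.
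\begin{itemize}
\item $W_1=4^{-j}$ on $I_j$, and $W_1=0$ near $1$.
\item $W_2\ge4^j$ on $I_j$, with equality at $\lambda_j$, and $W_2(\lambda)=4^{k+1}$ when $\min_j|\lambda-\lambda_j|\ge\delta$.
\end{itemize}
Then $16^jW_1+W_2$ equals $2\cdot4^j$ at $\lambda_j$, and it is at least $4^{j+1}$ when $|\lambda-\lambda_j|\ge\delta$.

By the Weierstrass theorem, there are polynomials $g(\alpha)=\sum_{i\ge1}c_i\alpha^{i-1}$ and $u(\alpha)=\sum_{i\ge0}u_i\alpha^i$ such that $(\gamma-\alpha)^2g(\alpha)^2$ and $u(\alpha)^2$ approximate $W_1(\lambda)$ and $W_2(\lambda)$ uniformly, as closely as we wish. Choose a finitely supported law, with mean $0$ and variance $1$, that gives positive mass to $0$ and to every $u_i$. For $N$ larger than both degrees, let the state $(w_0,\dots,w_N)$ consist of the last $N+1$ terms of an i.i.d.\ sequence with this law, the most recent first. Let $x^*=(u_0,\dots,u_N)$.

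Take $\phi=w_0$ and $v=m^{-1/2}\sum_{i\ge1}c_iw_i$, where $m$ is a large integer. The reward has mean $(I-\gamma P)v$. It is Gaussian with variance $1/\mu(x^*)$ in state $x^*$, and deterministic elsewhere. As $v(X_{i+1})$ is determined by $X_i$, the Bellman noise equals the reward noise. The computation in \eqref{eq:B} gives $A=1$ and
\[
m\|v-v_\lambda\|_\mu^2=|c|^2+(\gamma-\alpha)^2g(\alpha)^2,\qquad
\V(\lambda)=\E[\bar z^2\mid X_0=x^*]=u(\alpha)^2+\frac{\alpha^{2N+2}}{1-\alpha^2}.
\]
Let $n_j=16^jm$. We choose first the polynomials, then $N$, then $m$. By Lemma~\ref{lem:risk}, this makes $n_j\Rk_{n_j}(\hat v_\lambda)$ uniformly as close as we wish to $16^j|c|^2+16^jW_1(\lambda)+W_2(\lambda)$. The proposition follows. \qed

\section{Conclusion and Future Work}\label{sec:concl}

When the noise levels of the states are comparable, the best $\lambda$ can be matched up to a factor of order $H^{2/3}$, and no estimator does better in the worst case. A fixed $\lambda$ achieves this factor. Validation on returns achieves the optimal additive price, of order $\sigma^2H^2\min\{d,\log\log H\}/n$. Both upper bounds come from viewing the algorithm as a holomorphic function of $\lambda$.

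Our results identify orders of growth. The constants in the lower bounds are far from those in the upper bounds, and we have not optimized $n_0$. Three questions remain open. The first is the exact dependence of the two prices on $K$. The second is whether the constructions of Theorem~\ref{thm:low} and Proposition~\ref{prop:path}, which use random rewards and a fixed kernel, have counterparts with deterministic rewards. The third is the price of tuning $\lambda$ off-policy, where $P$ is no longer a contraction and Lemma~\ref{lem:schur} does not apply.

\appendix

\section{Proof of Lemma~\ref{lem:risk}}\label{app}

\begin{lemma}\label{lem:avg}
Let $g:\X^3\to[-1,1]$ and $k\ge0$. Put $g_i=g(X_{i-k},X_i,X_{i+1})$ and $S=\frac1n\sum_{k<i\le n}g_i-\E g_0$. Under Assumption~\ref{a:mix}, for every $q\ge2$, uniformly in $g$ and $k$,
\[
\|S\|_{L^q}=(k+1)\,O(n^{-1/2}),\qquad\|S\|_{L^2}=(k+1)\,O\big(\|g_0\|_{L^2}^{1/2}n^{-1/2}+n^{-1}\big).
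\]
\end{lemma}

\begin{proof}
We have $|\E S|\le k/n$. Split the centered sum according to the residue of $i$ modulo $k+2$. Each part is a sum of at most $n$ terms of a bounded, centered, stationary sequence whose $j$-th mixing coefficient is at most $\beta_j$. Such a sum has $L^q$ norm $O(\sqrt n)$, with a constant that depends only on $q$ and on $\overline\beta,b,\kappa$ (\citealp{yokoyama}; \citealp[Chapter~2]{rio}). This gives the first bound.

The covariance at lag $j$ in this sequence is, in absolute value, at most $\min\{\|g_0\|_{L^2}^2,4\beta_j\}\le2\|g_0\|_{L^2}\sqrt{\beta_j}$. Since $\sum_j\sqrt{\beta_j}<\infty$, each part has variance $O(n\|g_0\|_{L^2})$. This gives the second bound.
\end{proof}

The functions $\phi$ and $e$ are bounded uniformly over the class, because $|\theta^\circ|\le\|v\|_\mu\le HR_{\max}$. We will also use the inequality $\|e\|_\mu^{1/2}n^{-1/2}\le n^{-1/4}\delta_n$.

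For $\alpha\in\mathbb D$, define $z_i$, $\hat A$ and $\hat b$ by the formulas of Section~\ref{sec:back}, and let
\[
\Xi=\frac1n\sum_{i=1}^nz_i\eta_i,\qquad\hat u=\frac1n\sum_{i=1}^nz_i(e(X_i)-\gamma e(X_{i+1})),\qquad u=\Phi^TD_\mu Be .
\]
Then
\begin{equation}\label{eq:dec}
\hat b-\hat A\theta^\circ=\hat u+\Xi,\qquad A(\theta_\lambda-\theta^\circ)=u,\qquad|u|\le4H\|e\|_\mu .
\end{equation}
The entries of the coefficient of $\alpha^k$ in $\hat A-A$ and in $\hat u-u$ are averages of the type covered by Lemma~\ref{lem:avg}. Summing with the weights $\bar\gamma^k$, we get
\[
\Big\|\sup_{\mathbb D}\|\hat A-A\|\Big\|_{L^q}=O(n^{-1/2}),\qquad\Big\|\sup_{\mathbb D}|\hat u-u|\Big\|_{L^2}=o(\delta_n).
\]
The coefficient of $\alpha^k$ in $\Xi$ is an average of martingale differences, and its $L^2$ norm is at most $\sigma\sqrt{d/n}$. Hence $\|\sup_{\mathbb D}|\Xi|\|_{L^2}\le2H\sigma\sqrt{d/n}$.

Let $\Ev=\{\sup_{\mathbb D}\|\hat A-A\|\le n^{-1/4}\}$. Markov's inequality gives $\P(\Ev^c)=O(n^{-q})$ for every $q$. On $\Ev$ and for large $n$, Lemma~\ref{lem:schur} gives $\|\hat A^{-1}\|\le3H$ and $\|\hat A^{-1}-A^{-1}\|=O(n^{-1/4})$ throughout $\mathbb D$. In particular the threshold on $\hat A$ is inactive, and $\hat\theta_\lambda-\theta^\circ=\hat A^{-1}(\hat u+\Xi)$ is a rational function of $\alpha$ without poles in $\mathbb D$. The bounds above prove (ii).

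The threshold ensures that $\sup_\lambda|\hat\theta_\lambda|=O(\sum_i|R_i|)$ in all cases. The rewards have bounded fourth moments by Assumption~\ref{a:noise}, which gives the $L^4$ bound in (i).

Finally, on $\Ev$, \eqref{eq:dec} gives
\[
\hat\theta_\lambda-\theta_\lambda-A^{-1}\Xi=(\hat A^{-1}-A^{-1})(u+\Xi)+\hat A^{-1}(\hat u-u),
\]
whose $L^2$ norm on $\Ev$ is $o(\delta_n)$. The left-hand side has $L^4$ norm $O(n)$, so its $L^2$ norm on $\Ev^c$ is $o(n^{-1/2})$. We have $\E\Xi=0$. Moreover $z_i$ differs from the stationary trace at time $i$ by $O(\gamma^i)$, so that $\E|A^{-1}\Xi|^2=\V(\lambda)/n+O(n^{-2})$. Therefore
\[
\E\|v_\lambda-v+\Phi A^{-1}\Xi\|_\mu^2=\rho_n(\lambda)^2+O(n^{-2}),
\]
and the triangle inequality in $L^2$ completes the proof of (i). \qed

\end{document}
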